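\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=70pt,right=70pt,top=80pt,bottom=90pt]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\GF}{GF}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\dw}{dw}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\setlist[itemize]{leftmargin=*,noitemsep}
\setlist[enumerate]{label=(\roman*),noitemsep}

\title{Lower bounds on the sizes of BDDs and ZDDs\\ for matroids excluding a uniform minor}
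\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary decision diagrams (BDDs) and zero-suppressed binary decision diagrams (ZDDs) can represent any matroid, and they are small for uniform matroids even though these have large pathwidth.
This paper shows that such compression requires a large uniform minor.
First, for matroids excluding a fixed uniform minor, we prove that a separation of connectivity \(k\) gives rise to \(2^{\Omega(k/\log^3 k)}\) distinct minors on each side.
The previous general lower bound was \(k+1\).
For \(\GF(q)\)-representable matroids we obtain \(2^{k/(8q^2)}\).
Second, we deduce a dichotomy for minor-closed classes: either the class contains all uniform matroids, or its members of pathwidth \(k\) need BDDs and ZDDs of width \(2^{\Omega(k/\log^3 k)}\) in every order.
Third, for fixed \(\varepsilon>0\), an \(n\)-element matroid with pathwidth at least \(n^{\varepsilon}\) and a polynomial-size BDD or ZDD has a \(U_{t,2t}\)-minor with \(t=\Omega(\log n)\), and this order of growth is optimal.
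\end{abstract}
\begin{quote}
{\bf Keywords:} Binary decision diagram, Zero-suppressed binary decision diagram, Matroid, Pathwidth, Uniform minor
\end{quote}

\section{Introduction}\label{sec:intro}

A \emph{matroid} \(M\) on a finite ground set \(E\) is determined by its collection \(\cI(M)\) of independent sets, or by its collection \(\cB(M)\) of bases~\cite{Oxley}.
The number of matroids is doubly exponential in \(|E|\)~\cite{Knuth}, so no data structure stores all of them compactly.
For any given data structure, the basic question is therefore which matroids it does store compactly.

Emoto, Iwamasa, and Minato~\cite{EIM} proposed to store matroids as \emph{binary decision diagrams} (\emph{BDDs})~\cite{Bryant} and \emph{zero-suppressed binary decision diagrams} (\emph{ZDDs})~\cite{Minato}.
These are directed acyclic graphs that decide membership in a set family by reading the elements of \(E\) in a fixed total order (see Section~\ref{sec:dd}).
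The \emph{size} of a diagram is its number of non-terminal nodes, and its \emph{width} is the largest number of nodes labeled with one element.
Following~\cite{EIM}, a \emph{BDD/ZDD for \(M\)} is any of the four diagrams obtained by choosing BDD or ZDD, and \(\cI(M)\) or \(\cB(M)\).

The nodes of these diagrams correspond to minors.
For \(S\subseteq E\), a \emph{minor of \(M\) on \(E\setminus S\)} is a matroid obtained by deleting or contracting each element of \(S\).
Let \(\mu(M,S)\) be the number of distinct minors on \(E\setminus S\); they are compared as labeled matroids, not up to isomorphism.
The \emph{connectivity function} of \(M\) is
\[
  \lambda_M(S):=r_M(S)+r_M(E\setminus S)-r_M(E),
\]
where \(r_M\) is the rank function.
The \emph{pathwidth} \(\pw(M)\) is the least \(k\) for which \(E\) has a total order with \(\lambda_M(S)\le k\) for every initial segment \(S\).
The next two examples show how differently \(\mu\) can depend on \(\lambda\).

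\begin{example}[Uniform matroid]\label{eg:uniform}
The \emph{uniform matroid} \(U_{a,b}\) has \(b\) elements, and every \(a\) of them form a basis.
It satisfies \(\mu(M,S)=\lambda_M(S)+1\) for all \(S\)~\cite[Theorem 4.1]{EIM}.
In particular, \(U_{k,2k}\) has pathwidth \(k\), and its BDDs/ZDDs have width at most \(k+1\).\qed
\end{example}

\begin{example}[Parallel pairs]\label{eg:pairs}
Let \(M\) be the direct sum of \(k\) copies of \(U_{1,2}\), and let \(S\) contain one element of each copy.
Contracting an element of \(S\) turns its partner into a loop, and deleting it turns its partner into a coloop.
Hence \(\lambda_M(S)=k\) and \(\mu(M,S)=2^k\).\qed
\end{example}

The width bounds of~\cite{EIM} say that, in several classes, low connectivity is \emph{sufficient} for small diagrams.
This paper asks when it is \emph{necessary}.
Example~\ref{eg:uniform} shows that it is not always so, and one could hope that many other highly connected matroids compress equally well in a suitable order.
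We prove that all such matroids have large uniform minors.

\subsection*{Our contribution}

Throughout, \(\log\) is the binary logarithm and \(\ln\) is the natural logarithm.
In Sections~\ref{sec:structure} and~\ref{sec:lambda}, we bound the number of minors from below in terms of the connectivity function.

\begin{theorem}\label{thm:intro_minors}
Let \(M\) be a matroid, \(S\) be a subset of its ground set, and \(k:=\lambda_M(S)\ge1\).
Then the following hold:
\begin{itemize}
\item If \(M\) has no \(U_{a,b}\)-minor, where \(2\le a<b\), and \(m:=\binom{b-1}{a-1}\), then
\[
  \mu(M,S)\ge\exp\left(\frac{k}{(18\,m\log(2k))^3}\right)
\]
(proved by Theorem~\ref{thm:general}).
\item If \(M\) is \(\GF(q)\)-representable, then \(\mu(M,S)\ge 2^{k/(8q^2)}\) (proved by Theorem~\ref{thm:field}).
\end{itemize}
\end{theorem}

The first statement needs no representability assumption.
To our knowledge, the best earlier lower bound under its hypothesis was \(k+1\), which holds for all matroids~\cite[Proposition 2.7]{FMN1}.
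By Example~\ref{eg:pairs}, the exponent in the first statement is optimal up to a factor \(O(\log^3k)\) for fixed \(a\) and \(b\), and that in the second is optimal up to a constant factor for fixed \(q\).
We do not know whether the logarithmic factor can be removed.

The proof of the first statement shows that a matroid with few minors and no \(U_{a,b}\)-minor splits into two parts.
The split loses little connectivity, and the numbers of minors of the parts multiply.
An induction then gives the bound.

In Section~\ref{sec:pathwidth}, we turn to the diagrams.
It follows from Theorem~\ref{thm:intro_minors} that minor-closed classes fall into two very different types.

\begin{theorem}\label{thm:intro_width}
Let \(\cM\) be a class of matroids closed under minors and isomorphism.
\begin{itemize}
\item If \(\cM\) contains all uniform matroids, then for every \(k\) it has a member of pathwidth \(k\) whose BDDs/ZDDs have width at most \(k+1\) (Example~\ref{eg:uniform}).
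\item Otherwise, there are constants \(c,k_0>0\) such that, for every \(M\in\cM\) of pathwidth \(k\ge k_0\) and every total order, each BDD/ZDD for \(M\) has width at least \(2^{ck/\log^3k}\).
If all members of \(\cM\) are representable over one finite field, then the same holds with \(2^{ck}\) (proved by Theorem~\ref{thm:width}).
\end{itemize}
\end{theorem}

Over a fixed finite field, this combines with a known upper bound to characterize the families of matroids with diagrams of quasi-polynomial size (Corollary~\ref{cor:quasi}).

In Section~\ref{sec:ramsey}, we determine up to a constant factor how large a uniform minor is forced by polynomially large pathwidth and a polynomial-size diagram.

\begin{theorem}\label{thm:intro_ramsey}
Fix \(\varepsilon,C>0\), and let \(n\) be sufficiently large.
\begin{itemize}
\item If an \(n\)-element matroid has pathwidth at least \(n^{\varepsilon}\) and a BDD/ZDD of size at most \(n^C\) in some order, then it has a \(U_{t,2t}\)-minor for \(t=\lfloor(\varepsilon/7)\log n\rfloor\) (proved by Corollary~\ref{cor:ramsey}).
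\item If \(n\) is a power of two, then some \(n\)-element matroid has pathwidth at least \(n/2-2\), BDDs/ZDDs of width at most \((n+1)n^{16}\) in every order, and no \(U_{t,2t}\)-minor for \(t=8\log n\) (proved by Theorem~\ref{thm:example}).
\end{itemize}
\end{theorem}

Finally, Section~\ref{sec:dw} applies Theorem~\ref{thm:intro_minors} to decomposition-width.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matroids}

We follow the notation of Oxley~\cite{Oxley}.
In particular, \(M|X\), \(M/X\), \(M^*\), and \(\cl_M\) denote restriction, contraction, the dual, and the closure operator.
Every minor of \(M\) on a set \(T\) can be written as \((M/A)|T\), where \(A\) is independent and \(A\cup T\) is spanning~\cite[Lemma 3.3.2]{Oxley}.
We have \(\lambda_{M^*}=\lambda_M\), and adding one element to \(S\) changes \(\lambda_M(S)\) by at most one.

The \emph{nullity} of a set \(W\) in a matroid \(K\) is \(|W|-r_K(W)\); it is non-decreasing in \(W\).
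The \emph{cyclic part} of \(W\) is the set of \(x\in W\) with \(x\in\cl_K(W\setminus\{x\})\).
The remaining elements of \(W\) are the coloops of \(K|W\).
Removing coloops preserves the nullity, and removing any other element lowers it.
Thus a subset of \(W\) has the same nullity as \(W\) if and only if it contains the cyclic part of \(W\).

A \emph{basis pair of order \(k\)} is a triple \((M,S,T)\) in which \(M\) is a matroid of rank \(k\) and \((S,T)\) is a partition of its ground set into two bases.
The next lemma reduces Theorem~\ref{thm:intro_minors} to basis pairs.
Its second part is standard.

\begin{lemma}\label{lem:reduction}
Let \(M\) be a matroid and \((S,T)\) be a partition of its ground set.
\begin{enumerate}
\item If \(M'\) is a minor of \(M\), then \(\mu(M',S\cap E(M'))\le\mu(M,S)\).
\item There is a basis pair \((M',S',T')\) of order \(\lambda_M(S)\) such that \(M'\) is a minor of \(M\), \(S'\subseteq S\), and \(T'\subseteq T\).
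\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that \(M'\) is obtained by contracting \(C\) and deleting \(D\).
Every minor of \(M'\) on \(T\cap E(M')\) arises from some minor of \(M\) on \(T\) by contracting \(C\cap T\) and deleting \(D\cap T\).

(ii) Let \(B_S\) and \(B_T\) be bases of \(M|S\) and \(M|T\).
Choose \(C_S\subseteq B_S\) and \(C_T\subseteq B_T\) such that \(C_S\cup B_T\) and \(B_S\cup C_T\) are bases of \(M\).
Then \(S':=B_S\setminus C_S\) and \(T':=B_T\setminus C_T\) are bases of \(M':=(M/(C_S\cup C_T))|(S'\cup T')\).
Their size is \(r_M(S)-(r(M)-r_M(T))=\lambda_M(S)\).
\end{proof}

The excluded minor is used only through the following covering lemma.
It is the base case of a theorem of Geelen and Kabell (see \cite[Theorem 2.1]{GNdense}).

\begin{lemma}\label{lem:cover}
Let \(2\le a<b\).
The ground set of a rank-\(a\) matroid \(N\) with no \(U_{a,b}\)-minor is the union of at most \(\binom{b-1}{a-1}\) hyperplanes.
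\end{lemma}

\begin{proof}
Extend a basis to a maximal set \(I\) such that \(N|I\) is uniform of rank \(a\).
Then \(|I|\le b-1\).
By maximality, every element lies in the closure of an \((a-1)\)-subset of \(I\).
\end{proof}

\subsection{BDDs and ZDDs}\label{sec:dd}

Let \(E=\{e_1,\dots,e_n\}\) be ordered by \(e_1\prec\dots\prec e_n\), and put \(E_i:=\{e_1,\dots,e_i\}\).
The decision tree of a family \(\mathcal{S}\subseteq2^E\) tests \(e_1,\dots,e_n\) in turn.
It ends in the terminal \(\top\) for the members of \(\mathcal{S}\) and in the terminal \(\bot\) for the other sets.
The BDD and the ZDD of \(\mathcal{S}\) arise from this tree by repeatedly merging nodes with the same label and the same children, and by bypassing redundant nodes.
A node is redundant in a BDD if its two children coincide, and in a ZDD if its 1-child is \(\bot\).

We need only the following standard description of the resulting nodes~\cite{Bryant,Minato,Wegener}.
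Fix \(i\).
For \(A\subseteq E_i\), the \emph{residual family} of \(A\) is \(\{J\subseteq E\setminus E_i: A\cup J\in\mathcal{S}\}\).
Every non-empty residual family is represented by a node, and distinct residual families for the same \(i\) are represented by distinct nodes.
In the BDD, the label of this node is the first element of \(E\setminus E_i\) on which membership in the residual family depends.
In the ZDD, it is the first element that occurs in some member.
If there is no such element, then the node is \(\top\).

\subsection{Random subsets}

A \emph{\(p\)-random subset} of a set contains each element independently with probability \(p\).
We use two standard consequences of Hoeffding's lemma: the maximal inequality (see \cite[Section 2.5]{BLM}) and the Azuma--Hoeffding inequality (see~\cite{McDiarmid}).

\begin{proposition}\label{prop:maximal}
Let \(\cC\) be a non-empty family of subsets of a finite set \(W\), and \(X\) be a \(1/2\)-random subset of \(W\).
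Then
\[
  \Ex\max_{C\in\cC}\bigl(|C\cap X|-|C\setminus X|\bigr)\le\sqrt{2|W|\ln|\cC|}.
\]
\end{proposition}

\begin{proposition}\label{prop:azuma}
Let \(z_1,\dots,z_j\) be random variables.
Let \(I_h\in\{0,1\}\) be a function of \(z_1,\dots,z_h\), and put \(P_h:=\Ex[I_h\mid z_1,\dots,z_{h-1}]\).
Then, for all \(\Delta>0\),
\[
  \Pr\Bigl[\,\sum_{h=1}^jI_h\le\sum_{h=1}^jP_h-\Delta\Bigr]\le\exp(-2\Delta^2/j).
\]
\end{proposition}

\section{Structural relations between the minors of a basis pair}\label{sec:structure}

Fix a basis pair \((M,S,T)\) of order \(k\), and write \(\mu:=\mu(M,S)\).
No minor is excluded in this section.
For \(X\subseteq S\) and \(H\subseteq T\), define
\[
  \rho(X,H):=r_M((S\setminus X)\cup H)-|S\setminus X|.
\]
This is the rank function of a linking system~\cite{Schrijver}, also called a bimatroid~\cite{Kung}.
If \(M\) is represented by a matrix \([I\mid G]\) whose identity block is indexed by \(S\), then \(\rho(X,H)\) is the rank of the submatrix of \(G\) with rows \(X\) and columns \(H\).
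In general, \(\rho\) is a matroid rank function in each argument.

\begin{lemma}\label{lem:rho}
The following hold for \(X\subseteq S\) and \(H\subseteq T\):
\begin{enumerate}
\item \(\rho(X,\cdot)\) is the rank function of \(N_X:=(M/(S\setminus X))|T\), which has rank \(|X|\).
\item \(\rho(\cdot,H)\) is the rank function of \(K_H:=((M/H)|S)^*\), which has rank \(|H|\).
\item \(|X|+|H|\le k+\rho(X,H)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because \(S\setminus X\) is independent and \(T\) is spanning.
The matroid \((M/H)|S\) has rank \(k-|H|\), so the rank of \(X\) in its dual is
\[
  |X|+\bigl(r_M((S\setminus X)\cup H)-|H|\bigr)-(k-|H|)=\rho(X,H).
\]
This gives (ii).
Finally, \(|H|=\rho(S,H)\le\rho(X,H)+|S\setminus X|\) gives (iii).
\end{proof}

Thus \(\mu\) is the number of distinct matroids \(N_X\).
Their ranks take every value from \(0\) to \(k\), so \(\mu\ge k+1\).

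For \(W\subseteq S\), let \(\cyc_H(W)\) be the cyclic part of \(W\) in \(K_H\), and put
\[
  \cC(W):=\{\cyc_H(W):H\subseteq T\}.
\]
The first relation says that there are few cyclic parts whenever there are few minors.

\begin{lemma}\label{lem:few}
For every \(W\subseteq S\), we have \(|\cC(W)|\le\mu\).
\end{lemma}

\begin{proof}
Let \(C,C'\in\cC(W)\) satisfy \(N_C=N_{C'}\), and write \(C=\cyc_H(W)\).
By Lemma~\ref{lem:rho}(i), we have \(|C'|=|C|\) and \(\rho(C',H)=\rho(C,H)\).
Hence \(C'\) has the same nullity in \(K_H\) as \(C\), and therefore as \(W\).
It follows that \(C\subseteq C'\), so \(C=C'\).
Thus \(C\mapsto N_C\) is injective on \(\cC(W)\).
\end{proof}

Passing to the cyclic part keeps a flat closed.

\begin{lemma}\label{lem:flat}
If \(H\) is a flat of \(N_X\) and \(C=\cyc_H(X)\), then \(H\) is a flat of \(N_C\).
\end{lemma}

\begin{proof}
The elements of \(X\setminus C\) are coloops of \(K_H|X\), so \(\rho(X,H)=\rho(C,H)+|X\setminus C|\).
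For \(z\in T\setminus H\), we obtain
\[
  \rho(C,H\cup\{z\})\ge\rho(X,H\cup\{z\})-|X\setminus C|=\rho(X,H)+1-|X\setminus C|=\rho(C,H)+1.\qedhere
\]
\end{proof}

The second relation splits a basis pair.
For matrices, it says that a submatrix of small rank can be made zero by a few pivots, leaving a block triangular matrix.

\begin{theorem}\label{thm:split}
Let \(Y\subseteq S\) and \(H\subseteq T\).
There are basis pairs \((M_1,S_1,T_1)\) and \((M_2,S_2,T_2)\), of orders \(|Y|-\rho(Y,H)\) and \(|H|-\rho(Y,H)\) respectively, such that \(M_1\) and \(M_2\) are minors of \(M\) and
\[
  \mu\ge\mu(M_1,S_1)\,\mu(M_2,S_2).
\]
\end{theorem}

\begin{proof}
Put \(F:=(S\setminus Y)\cup H\), so that \(r_M(F)=|S\setminus Y|+\rho(Y,H)\).
Choose \(Q\subseteq H\) and \(P\subseteq S\setminus Y\) such that \((S\setminus Y)\cup Q\) and \(P\cup H\) are bases of \(M|F\).
Extend the former to a basis of \(M\) by a set \(S_1\subseteq Y\), and the latter by a set \(T_1\subseteq T\setminus H\).
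Put \(S_2:=(S\setminus Y)\setminus P\) and \(T_2:=H\setminus Q\).
Then
\[
  |S_1|=|T_1|=|Y|-\rho(Y,H),\qquad |S_2|=|T_2|=|H|-\rho(Y,H).
\]

Let \(M'\) be the restriction of \(M/(P\cup Q)\) to \(S_1\cup S_2\cup T_1\cup T_2\), and let \(F':=S_2\cup T_2\).
Both \(S_2\) and \(T_2\) are bases of \(M_2:=M'|F'\).
Both \(S_1\cup S_2\) and \(T_1\cup T_2\) are bases of \(M'\), so \(S_1\) and \(T_1\) are bases of \(M_1:=M'/F'\).

Take \(A_1\subseteq S_1\) and \(A_2\subseteq S_2\), and let \(N:=(M'/(A_1\cup A_2))|(T_1\cup T_2)\).
Since \(A_1\) is independent in \(M'/F'\), contracting it does not change the restriction to \(F'\).
Hence \(N|T_2=(M_2/A_2)|T_2\).
Since \(T_2\) spans \(F'\), we also have \(N/T_2=(M_1/A_1)|T_1\).
Thus every pair consisting of a minor of \(M_1\) on \(T_1\) and a minor of \(M_2\) on \(T_2\) equals \((N/T_2,N|T_2)\) for some minor \(N\) of \(M'\) on \(T_1\cup T_2\).
Lemma~\ref{lem:reduction}(i) completes the proof.
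\end{proof}

To apply this theorem we need large sets \(Y\) and \(H\) with small \(\rho(Y,H)\).
The third relation produces \(Y\) from a small sample \(X\).
If there are few minors, and a certain fraction of \(X\) lies in circuits of \(K_H|X\), then on average nearly that fraction of \(S\) has small rank in \(K_H\).
It is essential that \(H\) may depend on \(X\).
The proof uses a second sample, as in the symmetrization argument of Vapnik and Chervonenkis~\cite{VC}.

\begin{lemma}\label{lem:sample}
Let \(0<p\le1/2\).
Let \(X\) be a \(p\)-random subset of \(S\), and \(H\) be a random subset of \(T\) that may depend on \(X\) in any way.
Given \((X,H)\), let \(Z\) be a \(p/(1-p)\)-random subset of \(S\setminus X\).
Put \(W:=X\cup Z\) and \(Y:=\cl_{K_H}(W)\).
Then the following hold:
\begin{enumerate}
\item \(\Ex|Z|=pk\) and \(\Ex\rho(Y,H)\le\Ex|W|=2pk\). Conditioned on \(W\) alone, \(X\) is a \(1/2\)-random subset of \(W\).
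\item \(\Ex|Z\cap\cyc_H(W)|\le p\,\Ex|Y|\).
\item \(\Ex|\cyc_H(X)|\le p\,\Ex|Y|+2\sqrt{pk\ln\mu}\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The elements of \(S\) fall independently into \(X\), \(Z\), and \(S\setminus W\) with probabilities \(p\), \(p\), and \(1-2p\).
Moreover, \(\rho(Y,H)=\rho(W,H)\le|W|\).

(ii) Condition on \((X,H)\), and take \(x\in S\setminus X\).
We have \(x\in Z\cap\cyc_H(W)\) exactly when \(x\in Z\) and \(x\in\cl_{K_H}(W\setminus\{x\})\).
These two events are independent.
The first has probability \(p/(1-p)\), and the second implies \(x\in Y\).
Summing over \(x\) and averaging over \((X,H)\) gives
\[
  \Ex|Z\cap\cyc_H(W)|\le\frac{p}{1-p}\,\Ex|Y\setminus X|=\frac{p}{1-p}\,(\Ex|Y|-pk)\le p\,\Ex|Y|,
\]
where the last step uses \(\Ex|Y|\le k\).

(iii) Since \(\cyc_H(X)\subseteq X\cap\cyc_H(W)\) and \(\cyc_H(W)\in\cC(W)\), we always have
\[
  |\cyc_H(X)|\le|Z\cap\cyc_H(W)|+\max_{C\in\cC(W)}\bigl(|C\cap X|-|C\setminus X|\bigr).
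\]
The maximum does not involve \(H\).
By (i), Lemma~\ref{lem:few}, and Proposition~\ref{prop:maximal}, its expectation given \(W\) is at most \(\sqrt{2|W|\ln\mu}\).
By Jensen's inequality, its expectation is at most \(\sqrt{4pk\ln\mu}\).
Now apply (ii).
\end{proof}

\section{Widths of BDDs and ZDDs}\label{sec:width}

In a BDD/ZDD for \(M\), at most \(\mu(M,E_i)\) nodes are labeled with \(e_{i+1}\)~\cite[Section 4]{EIM}.
We begin with a converse.
The nodes representing the minors on \(E\setminus E_i\) need not share a label, but they use only a few labels.

\begin{lemma}\label{lem:nodes}
Let \(M\) be a matroid on the ordered set \(E\), and \(i\in\{0,\dots,n-1\}\).
Each BDD/ZDD for \(M\) has size at least \(\mu(M,E_i)-1\) and width at least
\[
  \frac{\mu(M,E_i)-1}{\lambda_M(E_i)+1}.
\]
\end{lemma}

\begin{proof}
Put \(T:=E\setminus E_i\) and \(k:=\lambda_M(E_i)\).
Write a minor on \(T\) as \(N=(M/A)|T\), with \(A\subseteq E_i\) independent and \(A\cup T\) spanning.
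The residual families of \(A\) in \(\cI(M)\) and \(\cB(M)\) are \(\cI(N)\) and \(\cB(N)\).
Hence distinct minors give distinct nodes, and at most one of these nodes is a terminal.
It remains to show that they carry at most \(k+1\) labels.

In the BDD for \(\cB(M)\), the label is always \(e_{i+1}\), since membership in \(\cB(N)\) depends on every element.

In either ZDD, the label is the first non-loop \(e\) of \(N\).
Let \(P\) be the set of elements of \(T\) preceding \(e\).
Then \(P\subseteq\cl_M(A)\) and \(e\notin\cl_M(A)\), so \(e\notin\cl_M(P)\).
Submodularity gives
\[
  r_M(P)+r_M(E)\le r_M(E_i\cup P)+r_M(T)=r_M(E_i)+r_M(T),
\]
so \(r_M(P)\le k\).
Thus \(e\) is one of the first \(k+1\) elements of \(T\) that are not spanned by their predecessors in \(T\).

In the BDD for \(\cI(M)\), the label is the first non-coloop of \(N\), which is the first non-loop of \(N^*\).
The previous paragraph applies to \(M^*\).
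\end{proof}

\subsection{Lower bounds on the number of minors depending only on connectivity functions}\label{sec:lambda}

\subsubsection{Related work}

The correspondence between nodes and minors goes back to Sekine, Imai, and Tani~\cite{SIT} for graphs and was extended to matroids in~\cite{EIM}.
Most results on \(\mu(M,S)\) are upper bounds in terms of \(k=\lambda_M(S)\).
It is at most \(2^k\) for partition and nested matroids~\cite[Theorems 4.5 and 4.7]{EIM}.
For \(\GF(q)\)-representable matroids, it is at most the number of subspaces of \(\GF(q)^k\), and hence at most \(q^{k^2}\) (see \cite{Kral} and \cite[Section 4.1.1]{EIM}).
Funk, Mayhew, and Newman~\cite{FMN1,FMN2} call a class \emph{strongly pigeonhole} if it admits some upper bound of this kind.
Excluding a uniform minor does not give one, as rank-two matroids already show~\cite[Remark 2.12]{FMN1}.

In the other direction, they proved the lower bound \(k+1\)~\cite[Proposition 2.7]{FMN1}.
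For binary matroids, the stronger bound \(2^k\) follows at once from Lemma~\ref{lem:reduction} and unique representability.
Indeed, distinct sets of rows of a non-singular matrix span distinct spaces, and a binary matroid determines its row space.
This argument fails over every larger field, where distinct rows without zero entries can be linearly independent and yet define the same matroid.

The closest structural result is due to Geelen and Nelson~\cite[Section 3]{GNclique}.
They showed that a matroid with two disjoint bases and rank at least \(4^{st}\) has a \(U_{s,2s}\)-minor or a rank-\(t\) minor in which the bases are in triangular position.
The latter yields \(2^t\) minors, but \(t\) is only logarithmic in the rank, so this does not improve on the linear bound.

For Boolean functions, Amarilli, Capelli, Monet, and Senellart~\cite{ACMS} proved lower bounds on BDD width that are exponential in the pathwidth of a monotone CNF of bounded arity and degree.
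The clauses defining \(\cI(M)\) are the circuits of \(M\), which satisfy neither restriction in general.

\subsubsection{Proof of Theorem~\ref{thm:intro_minors}}

We start with finite fields.
Here a random linear combination of the sampled rows gives a large set \(H\) for which the whole sample lies in circuits of \(K_H\).

\begin{theorem}\label{thm:field}
Let \(M\) be a \(\GF(q)\)-representable matroid, \(S\subseteq E(M)\), and \(k:=\lambda_M(S)\).
Then \(\mu(M,S)\ge2^{k/(8q^2)}\).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, we may assume that \((M,S,T)\) is a basis pair represented by \([I\mid G]\), where \(G\) is an \(S\times T\) matrix.
Then \(K_H\) is the matroid of the rows of \(G\) restricted to the columns \(H\).

Put \(p:=1/(4q)\).
Let \(R\) be a \(pq/(q-1)\)-random subset of \(S\), and let \(u\in\GF(q)^S\) be a uniformly random row vector vanishing outside \(R\).
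Define
\[
  X:=\{x\in S:u_x\ne0\},\qquad H:=\{z\in T:(uG)_z=0\}.
\]
Then \(X\) is \(p\)-random.
Given \(R\), each entry of \(uG\) is either identically zero or uniformly distributed, so \(\Ex|H|\ge k/q\).

Define \(Z\), \(W\), and \(Y\) as in Lemma~\ref{lem:sample}, and put \(D:=W\setminus\cyc_H(W)\).
On the columns \(H\), the rows \(X\) satisfy a linear relation with no zero coefficient.
Hence \(X\subseteq\cyc_H(W)\) and \(D=Z\setminus\cyc_H(W)\).
Lemmas~\ref{lem:sample} and~\ref{lem:rho}(iii) give
\[
  \Ex|D|\ge p\,(k-\Ex|Y|)\ge p\,\bigl(\Ex|H|-\Ex\rho(Y,H)\bigr)\ge p\Bigl(\frac1q-2p\Bigr)k=\frac{k}{8q^2}.
\]
On the other hand,
\[
  2^{|D|}\le\sum_{C\in\cC(W),\ C\supseteq X}2^{|W\setminus C|}.
\]
Given \(W\), a fixed \(C\subseteq W\) contains \(X\) with probability \(2^{-|W\setminus C|}\).
By Lemma~\ref{lem:few}, we get \(\Ex\,2^{|D|}\le\mu(M,S)\).
Jensen's inequality completes the proof.
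\end{proof}

\begin{remark}
The coefficient of \(k\) must tend to zero polynomially in \(q\).
Let \(t:=\lfloor q/2\rfloor\), so that \(U_{t,2t}\) is \(\GF(q)\)-representable.
Take a direct sum of copies of \(U_{t,2t}\), and let \(S\) contain half of each.
By \cite[Theorem 4.1 and Lemma 4.4]{EIM}, we have \(\mu(M,S)=(t+1)^{k/t}=2^{O(k(\log q)/q)}\).\qed
\end{remark}

In a general matroid, linear combinations are not available.
We find instead a set \(H\) of intermediate size such that \(\cyc_H(X)\) is, up to an error term, at least as dense in \(X\) as \(T\setminus H\) is in \(T\).
For the rest of Section~\ref{sec:lambda}, fix \(2\le a<b\) and put \(m:=\binom{b-1}{a-1}\).
Note that \(m\ge a\ge2\).

\begin{lemma}\label{lem:middle}
Let \((M,S,T)\) be a basis pair of order \(k\ge2\) such that \(M\) has no \(U_{a,b}\)-minor, and let \(\mu:=\mu(M,S)\).
For every \(X\subseteq S\), there is \(H\subseteq T\) such that
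\[
  \frac{k}{2m}\le|H|\le\frac k2
  \qquad\text{and}\qquad
  |\cyc_H(X)|\ge|X|\Bigl(1-\frac{|H|}{k}\Bigr)-a-\sqrt{|X|\ln\mu}.
\]
\end{lemma}

\begin{proof}
Put \(s:=|X|\) and \(\Delta:=\sqrt{s\ln\mu}\).
For a sequence \(z_1,\dots,z_s\) in \(T\), write \(B_j:=\{z_1,\dots,z_j\}\), with \(B_j:=\emptyset\) for \(j\le0\).
We first choose the sequence so that
\begin{equation}\label{eq:typical}
  \rho(C,B_j)\ge j\cdot\frac{|T\setminus\cl_{N_C}(B_j)|}{k}-\Delta
  \qquad\text{for all \(C\in\cC(X)\) and \(0\le j\le s\).}
\end{equation}
This is trivial for \(j=0\).
Pick \(z_1,\dots,z_s\) independently and uniformly from \(T\), and fix \(C\) and \(j\ge1\).
Let \(I_h\) be the indicator of \(z_h\notin\cl_{N_C}(B_{h-1})\), so that \(\rho(C,B_j)=I_1+\dots+I_j\).
For \(h\le j\), the conditional expectation of \(I_h\) given \(z_1,\dots,z_{h-1}\) is
\[
  \frac{|T\setminus\cl_{N_C}(B_{h-1})|}{k}\ge\frac{|T\setminus\cl_{N_C}(B_j)|}{k}.
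\]
By Proposition~\ref{prop:azuma}, the inequality in \eqref{eq:typical} fails for this pair \((C,j)\) with probability at most \(\exp(-2\Delta^2/s)=\mu^{-2}\).
By Lemma~\ref{lem:few} and \(s\le k<\mu\), there are fewer than \(\mu^2\) such pairs.
Hence some sequence satisfies \eqref{eq:typical}, and we fix it.

Let \(i\in\{0,\dots,s\}\) be the least integer for which \(N_X\) has a flat \(F\) with
\[
  \rho(X,F)\le i,\qquad B_{i-a}\subseteq F,\qquad |F|>k/2.
\]
Such an integer exists, since \(F=T\) works for \(i=s\).

If \(i<a\), let \(H\) be any subset of \(F\) of size \(\lfloor k/2\rfloor\ge k/4\).
The nullity of \(X\) in \(K_H\) is greater than \(s-a\).
Hence \(|\cyc_H(X)|>s-a\), and we are done.

Assume that \(j:=i-a\ge0\).
By the minimality of \(i\), every flat of \(N_X\) that contains \(B_j\) and has rank at most \(i-1\) has at most \(k/2\) elements.
In particular, \(F\) has rank exactly \(i\).
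Since \(B_j\) has rank at most \(j\), there is a flat \(F_0\) of rank \(j\) with \(B_j\subseteq F_0\subseteq F\).
The matroid \((N_X|F)/F_0\) is a minor of \(M\) of rank \(a\).
By Lemma~\ref{lem:cover}, \(F\) is the union of at most \(m\) flats of \(N_X\) that have rank \(i-1\) and contain \(F_0\).
Let \(H\) be a largest one.
Then \(k/(2m)<|H|\le k/2\).

Put \(C:=\cyc_H(X)\) and \(d:=1-|H|/k\).
By Lemma~\ref{lem:flat}, \(H\) is a flat of \(N_C\), so it contains \(\cl_{N_C}(B_j)\).
Thus \eqref{eq:typical} gives \(\rho(C,H)\ge\rho(C,B_j)\ge jd-\Delta\).
In \(K_H\), the set \(C\) has the same nullity as \(X\), namely \(s-(i-1)>s-j-a\).
Therefore,
\[
  |C|\ge(jd-\Delta)+(s-j-a)\ge sd-a-\Delta.\qedhere
\]
\end{proof}

Together with Lemma~\ref{lem:sample}, this gives a split that loses little of the order.

\begin{lemma}\label{lem:cheap}
Let \((M,S,T)\) and \(\mu\) be as in Lemma~\ref{lem:middle}.
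Suppose that \(\ln\mu\le p^3k\), where \(0<p\le1/m\).
Then there are \(Y\subseteq S\) and \(H\subseteq T\) such that
\[
  \frac{k}{2m}\le|H|\le\frac k2
  \qquad\text{and}\qquad
  |Y|+|H|-2\rho(Y,H)\ge(1-9p)k.
\]
\end{lemma}

\begin{proof}
Since \(\mu\ge k+1\ge3\), we have \(1\le\ln\mu\le p^3k\).
Consequently,
\begin{equation}\label{eq:errors}
  \sqrt{pk}\le\sqrt{pk\ln\mu}\le p^2k
  \qquad\text{and}\qquad
  a\le m\le1/p\le p^2k.
\end{equation}

Let \(X\) be a \(p\)-random subset of \(S\), and let \(H\) be a set given by Lemma~\ref{lem:middle} for \(X\).
The variance of \(|X|\) is at most \(pk\), so \(\Ex\bigl||X|-pk\bigr|\le\sqrt{pk}\).
Also \(\Ex\sqrt{|X|}\le\sqrt{pk}\).
Lemma~\ref{lem:middle} and \eqref{eq:errors} now give
\[
  \Ex|\cyc_H(X)|\ge p\,(k-\Ex|H|)-\sqrt{pk}-a-\sqrt{pk\ln\mu}\ge p\,(k-\Ex|H|)-3p^2k.
\]
Define \(Y\) as in Lemma~\ref{lem:sample}.
Part (iii) of that lemma and \eqref{eq:errors} give
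\[
  \Ex|\cyc_H(X)|\le p\,\Ex|Y|+2p^2k.
\]
Comparing the two bounds, we obtain \(\Ex(|Y|+|H|)\ge k-5pk\).
Since \(\Ex\rho(Y,H)\le2pk\), the expectation of \(|Y|+|H|-2\rho(Y,H)\) is at least \((1-9p)k\).
Some outcome attains at least this value, and the bounds on \(|H|\) hold in every outcome.
\end{proof}

We now iterate the split.
The logarithmic factor in the bound pays for the loss at each step, a device familiar from the theory of sublinear expanders~\cite{KS}.

\begin{theorem}\label{thm:general}
Let \(M\) be a matroid with no \(U_{a,b}\)-minor, \(S\subseteq E(M)\), and \(k:=\lambda_M(S)\ge1\).
Then
\[
  \ln\mu(M,S)\ge\frac{k}{(18\,m\log(2k))^3}.
\]
\end{theorem}

\begin{proof}
We use induction on \(k\).
By Lemma~\ref{lem:reduction}, we may assume that \((M,S,T)\) is a basis pair.
If \(k=1\), then \(\mu(M,S)=2\) and the bound holds.
Let \(k\ge2\), \(L:=\log(2k)\ge2\), and \(p:=1/(18mL)\).
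Suppose to the contrary that \(\ln\mu(M,S)<p^3k\).

Take \(Y\) and \(H\) from Lemma~\ref{lem:cheap}.
Theorem~\ref{thm:split} gives two basis pairs without \(U_{a,b}\)-minors, of orders
\[
  k_1:=|Y|-\rho(Y,H)\qquad\text{and}\qquad k_2:=|H|-\rho(Y,H).
\]
We have \(k_2\le k/2\), and Lemma~\ref{lem:rho}(iii) gives \(k_1\le k-|H|<k\).
The loss \(\kappa:=k-k_1-k_2\) satisfies
\[
  \kappa\le9pk=\frac{k}{2mL}\le\frac{|H|}{L}.
\]
It follows that \(k_2=k-k_1-\kappa\ge|H|-\kappa\ge|H|/2\), and hence \(3k_2/L\ge\kappa\).

Apply the induction hypothesis to both parts; a part of order zero contributes zero.
If \(k_2\ge1\), then \(\log(2k_2)\le L-1\).
Using \((1-1/L)^{-3}\ge1+3/L\), we obtain
\[
  \ln\mu(M,S)\ge\frac{k_1}{(18mL)^3}+\frac{k_2}{(18m(L-1))^3}
  \ge p^3\Bigl(k-\kappa+\frac{3k_2}{L}\Bigr)\ge p^3k,
\]
a contradiction.
\end{proof}

Theorems~\ref{thm:field} and~\ref{thm:general} together give Theorem~\ref{thm:intro_minors}.

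\subsection{Lower bounds on widths in every order}\label{sec:pathwidth}

The bounds above hold for every set \(S\), so no choice of order can avoid them.

\begin{theorem}\label{thm:width}
Let \(M\) be a matroid of pathwidth \(k\ge1\).
Assume that one of the following holds, and define \(\beta\) accordingly:
\begin{itemize}
\item \(M\) has no \(U_{a,b}\)-minor, where \(2\le a<b\), and \(\beta:=\exp\bigl(k/(18\binom{b-1}{a-1}\log(2k))^3\bigr)\).
\item \(M\) is \(\GF(q)\)-representable, and \(\beta:=2^{k/(8q^2)}\).
\end{itemize}
Then, in every total order, each BDD/ZDD for \(M\) has size at least \(\beta-1\) and width at least \((\beta-1)/(k+1)\).
\end{theorem}

\begin{proof}
In any order, the sequence \(\lambda_M(E_0),\lambda_M(E_1),\dots\) starts at zero, changes by at most one in each step, and reaches a value of at least \(k\).
Hence \(\lambda_M(E_i)=k\) for some \(i<n\).
Apply Theorem~\ref{thm:intro_minors} and Lemma~\ref{lem:nodes} to \(E_i\).
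\end{proof}

Every uniform matroid is a minor of \(U_{t,2t}\) for all sufficiently large \(t\).
Thus a minor-closed class that omits some uniform matroid omits \(U_{t,2t}\) for some \(t\ge2\), and Theorem~\ref{thm:intro_width} follows.

We next read the bounds as conditions for compact representation.
A family of matroids \emph{has diagrams of polynomial size} if each \(n\)-element member has a BDD/ZDD of size \(n^{O(1)}\) in some order.
\emph{Quasi-polynomial size} is defined in the same way with \(2^{(\log n)^{O(1)}}\).

\begin{corollary}\label{cor:quasi}
Let \(\mathcal{F}\) be a family of matroids, and let \(n\) denote the number of elements of a member.
\begin{enumerate}
\item If the members of \(\mathcal{F}\) exclude a fixed uniform minor and \(\mathcal{F}\) has diagrams of polynomial size, then their pathwidth is \(O(\log n\,(\log\log n)^3)\).
\item Suppose that the members of \(\mathcal{F}\) are representable over a fixed finite field.
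If \(\mathcal{F}\) has diagrams of polynomial size, then their pathwidth is \(O(\log n)\).
Moreover, \(\mathcal{F}\) has diagrams of quasi-polynomial size if and only if their pathwidth is \((\log n)^{O(1)}\).
\end{enumerate}
\end{corollary}

\begin{proof}
All upper bounds on the pathwidth follow by solving the size bound of Theorem~\ref{thm:width} for \(k\).
Conversely, let \(M\) be \(\GF(q)\)-representable, and take an order attaining its pathwidth \(k\).
By the upper bound recalled in Section~\ref{sec:lambda}, its BDDs/ZDDs in this order have size at most \(nq^{k^2}\).
\end{proof}

\subsection{Uniform minors forced by small diagrams}\label{sec:ramsey}

In this section, we prove Theorem~\ref{thm:intro_ramsey}.
The constants in Theorem~\ref{thm:width} are explicit, so the excluded minor may grow with the matroid.

\begin{corollary}\label{cor:ramsey}
Fix \(\varepsilon,C>0\).
For sufficiently large \(n\), every \(n\)-element matroid with pathwidth at least \(n^\varepsilon\) and a BDD/ZDD of size at most \(n^C\) has a \(U_{t,2t}\)-minor for \(t=\lfloor(\varepsilon/7)\log n\rfloor\).
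\end{corollary}

\begin{proof}
We have \(\binom{2t-1}{t-1}^3\le2^{6t}\le n^{6\varepsilon/7}\).
If there is no such minor, then Theorem~\ref{thm:width} gives \(\ln(n^C+1)\ge n^{\varepsilon/7}/(18\log(2n))^3\).
This is false for large \(n\).
\end{proof}

For the matching construction we use sparse paving matroids (see~\cite{Knuth}).
Let \(0<r<|E|\), and let \(\mathcal{N}\) be a family of \(r\)-subsets of \(E\), no two of which differ by a single exchange.
Then the \(r\)-subsets outside \(\mathcal{N}\) are the bases of a matroid.
In it, the members of \(\mathcal{N}\) have rank \(r-1\), and every other set \(J\) has rank \(\min\{|J|,r\}\).
We define \(\mathcal{N}\) by sums in an abelian group, as Graham and Sloane~\cite{GS} did, but with a random set of target values.

\begin{theorem}\label{thm:example}
Let \(n\) be a sufficiently large power of two, and \(t:=8\log n\).
There is an \(n\)-element matroid \(M\) with no \(U_{t,2t}\)-minor such that \(\pw(M)\ge n/2-2\) and \(\mu(M,S)\le(n+1)n^{16}\) for all \(S\subseteq E(M)\).
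In particular, its BDDs/ZDDs have width at most \((n+1)n^{16}\) in every order.
\end{theorem}

\begin{proof}
Let \(|E|=n\) and \(\Gamma:=\GF(2)^{2t}\), so that \(|\Gamma|=n^{16}\).
Choose a map \(v\colon E\to\Gamma\) uniformly at random.
It fails to be injective with probability at most \(n^{-14}\).
If the images of \(2t\) given elements have rank less than \(t\), then \(t\) of them span the other \(t\), which has probability at most \(2^{2t}\cdot2^{-t^2}\).
Since \(n^{2t}2^{2t-t^2}=o(1)\), we can fix an injective \(v\) such that the images of any \(2t\) elements have rank at least \(t\).

For \(J\subseteq E\), write \(v(J):=\sum_{e\in J}v(e)\).
For a \(2t\)-set \(I\subseteq E\), put \(\Sigma_I:=\{v(J):J\subseteq I,\ |J|=t\}\).
Choose \(I_0\subseteq I\) of size \(t\) with linearly independent images.
Combining a fixed half of \(I\setminus I_0\) with an arbitrary half of \(I_0\) shows that
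\[
  |\Sigma_I|\ge\binom{t}{t/2}\ge\frac{n^8}{t+1}.
\]

Form a graph on \(\Gamma\) by joining two vectors whose sum is \(v(e)+v(f)\) for distinct \(e,f\in E\).
Each closed neighborhood has at most \(n^2\) vertices.
Order \(\Gamma\) uniformly at random, and let \(D\) be the set of vertices that precede all their neighbors.
No two vertices of \(D\) are adjacent.
Each vertex lies in \(D\) with probability at least \(n^{-2}\), and these events are mutually independent for vertices with pairwise disjoint closed neighborhoods.
By a greedy choice, each translate of \(\Sigma_I\) contains at least \(|\Sigma_I|/n^4\) such vertices.
It therefore misses \(D\) with probability at most \(\exp(-n^2/(t+1))\).
There are at most \(n^{2t}|\Gamma|=2^{O(\log^2n)}\) translates in total, so we can fix \(D\) meeting all of them.

Let \(\mathcal{N}\) consist of the sets \(J\subseteq E\) with \(|J|=n/2\) and \(v(J)\in D\).
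No two of them differ by a single exchange, since their sums would be adjacent.
Let \(M\) be the corresponding sparse paving matroid.

Every set of size \(n/2\) has rank at least \(n/2-1\), so \(\pw(M)\ge n/2-2\).
For \(A\subseteq S\) and \(J\subseteq E\setminus S\), the rank of \(A\cup J\) depends on \(A\) only through \(|A|\) and \(v(A)\).
Hence \(\mu(M,S)\le(n+1)|\Gamma|\).
Finally, a rank-\(t\) minor on a \(2t\)-set \(I\) has the form \((M/A)|I\) with \(A\) independent of size \(n/2-t\).
Since \(v(A)+\Sigma_I\) meets \(D\), some \(t\)-set \(J\subseteq I\) satisfies \(A\cup J\in\mathcal{N}\).
Then \(J\) is not a basis of this minor, so the minor is not uniform.
\end{proof}

\begin{remark}
For \(U_{t,2t}\), the factor \(m^3\) in Theorem~\ref{thm:general} is \(2^{O(t)}\).
It cannot be replaced by \(2^{o(t)}\).
Indeed, in the matroid above, a set \(S\) of size \(n/2\) has \(\lambda_M(S)\ge2^{t/8-1}-2\), while \(\ln\mu(M,S)=O(t)\).\qed
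\end{remark}

\subsection{Application: decomposition-width}\label{sec:dw}

Replacing the total order by a tree leads to decomposition-width~\cite{Kral}, which measures the number of states that a tree automaton needs to test independence.
We use the definition of~\cite[Section 2]{FMN1}.

Call \(A,A'\subseteq S\) \emph{equivalent relative to \(S\)} if, for every \(J\subseteq E\setminus S\), the set \(A\cup J\) is independent exactly when \(A'\cup J\) is.
A \emph{decomposition} of \(M\) is a tree with leaf set \(E\) whose other vertices have degree three.
Each edge \emph{displays} the two sets of leaves that it separates.
The \emph{decomposition-width} \(\dw(M)\) is the minimum, over all decompositions, of the largest number of equivalence classes relative to a displayed set \(S\).
The \emph{branch-width} \(\bw(M)\) is defined in the same way with \(\lambda_M(S)+1\) in place of that number.

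Funk, Mayhew, and Newman~\cite[Corollary 2.8]{FMN1} showed that \(\dw(M)\ge\bw(M)\) for all matroids.
Without a large uniform minor, the gap between the two parameters is nearly exponential or larger.

\begin{corollary}
For matroids \(M\) excluding a fixed uniform minor,
\[
  \dw(M)\ge2^{\Omega(\bw(M)/\log^3\bw(M))}
\]
as \(\bw(M)\to\infty\).
For \(\GF(q)\)-representable matroids \(M\) with at least two elements, \(\dw(M)\ge2^{(\bw(M)-1)/(8q^2)}\).
\end{corollary}

\begin{proof}
Every decomposition displays a set \(S\) with \(\lambda_M(S)\ge\bw(M)-1\).
Each minor on \(E\setminus S\) is obtained by contracting an independent subset of \(S\) and deleting the rest of \(S\), and equivalent independent subsets give the same minor.
Hence there are at least \(\mu(M,S)\) equivalence classes relative to \(S\).
Now apply Theorem~\ref{thm:intro_minors}, noting that \(k/\log^3(2k)\) is increasing for large \(k\).
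\end{proof}

\end{document}
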